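\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Net}{\mathcal N}
\allowdisplaybreaks

\begin{document}
\title{Sharp Worst-Case Limits of Update Rate Control in Computing Enabled IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computing enabled Internet of Things (IoT) network, status updates are processed before they are transmitted. Xu, Yang, Wang and Quek modeled such a network as a lossless priority queue with Poisson input feeding a first-come-first-serve transmitter. They tuned the update rates to minimize the largest average peak age of information (PAoI), using an approximation of the wait at the transmitter. We determine what optimal rate control achieves in the worst case, without that approximation. We assume that processing times and mean transmission times are at most one, and that fading multiplies each transmission time by an independent factor of finite variance. If both loads are at most $1-\eps$, the worst mean wait at the transmitter is $(2+o(1))\eps^{-2}\ln(1/\eps)$ as $\eps\to0$. If one update from every sensor needs at most $L$ units of time at each server, the worst min-max PAoI is $L+(1+o(1))(\frac92L^2\ln L)^{1/3}$ as $L\to\infty$. We also find the sharp asymptotics when the ratio of transmission time to processing time is at most $r\to\infty$, which show a transition at $r$ of order $(L/\ln L)^{1/3}$. The loss comes from the priority order: a simple ordering rule always gives $L+O(\sqrt L)$.
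\end{abstract}

\section{Introduction}
Monitoring applications in the Internet of Things (IoT) depend on the freshness of the data at the destination. Freshness is commonly measured by the age of information (AoI) \cite{Kaul} or by its value just before a delivery, the peak AoI (PAoI) \cite{Costa}. When raw data are compressed before transmission, each update competes for a processor and then for a channel. An update that is cheap for one of these resources may be expensive for the other.

Xu, Yang, Wang and Quek \cite{Xu} studied this situation with a static priority processor followed by a first-come-first-serve (FCFS) transmitter. They estimated the wait at the transmitter by the principle of maximum entropy, and searched numerically for Poisson update rates that minimize the largest average PAoI. This leaves open how large the true wait can be, and how much any better rate control algorithm could achieve.

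In this paper, we answer both questions in the worst case, with sharp asymptotic constants. The answers come from an interaction between the two disciplines. Priority processing occasionally holds back a large amount of transmission work and later releases it. A heavily loaded transmitter clears this work so slowly that its backlog is set by the largest of many such episodes. Under FCFS, every sensor pays for that backlog, including the one with the highest priority.

Throughout, no packet is discarded, processing times and mean transmission times are at most one, and the fading factor has finite variance. The \emph{skew} of a network is the largest ratio of a sensor's mean transmission time to its processing time. Our contributions are the following.
\begin{itemize}
\item For skew at most $r$ and loads at most $1-\eps$, we determine the worst mean wait at the transmitter up to a factor $1+o(1)$, as $r\to\infty$ and $\eps\to0$. It is $r\ln r/(2\eps)$ when $r\eps\le1$, and it saturates at $2\eps^{-2}\ln(1/\eps)$ when $r\eps\to\infty$. Two sensors attain it, and for them the estimate of \cite{Xu} is too small by an unbounded factor.
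\item Let one update from every sensor need at most $L$ units of time at each server. As $L,r\to\infty$, the worst min-max PAoI over networks and priority orders is $L+(1+o(1))F(L,r)$ for an explicit function $F$. It grows as $\sqrt{2Lr\ln r}$ and saturates at $(\frac92L^2\ln L)^{1/3}$. The lower bound holds for every rate vector, and hence for every rate selection algorithm.
\item In the extremal network, a non-idling, non-preemptive transmission scheduler without advance channel knowledge can remove asymptotically at most half of this excess. In contrast, a simple priority rule at the processor gives $L+O(\sqrt L)$ for every skew. With Poisson updates and lossless in-order delivery, this order cannot be improved in general.
\end{itemize}

Section II reviews earlier work, and Section III gives the model. Section IV treats the waiting time at the transmitter. Section V treats the min-max PAoI, and Section VI concludes. The longer proofs are in the appendices.

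\section{Related Work}
For a single server, Huang and Modiano \cite{Huang} optimized the update rates of a multi-class M/G/1 queue for PAoI costs. Xu and Gautam \cite{Gautam} computed the PAoI under static priorities and studied the choice of order. For two stages, Zou, Ozel and Subramaniam \cite{Zou} examined the tradeoff between computation and transmission under packet management. Zhu and Gong \cite{Zhu} considered several generate-at-will sources with common service distributions and at most one waiting packet. In these models, a priority backlog is never released into a second unbounded queue.

For multiclass networks with priorities, Peterson \cite{Peterson} proved a Brownian limit in the feedforward case, and Majewski \cite{Majewski} obtained large deviation principles in critical loading. Steady-state limits are given in \cite{BDM}, and explicit product-form limits for well separated loads in \cite{DaiHuo}. The latter paper also uses its formulas to compare priority orders. These results keep the set of classes and the limiting mean service times fixed. They do not give the worst mean wait over service times, or bounds uniform in the number of classes. We need this uniformity because the optimal loads approach one as sensors are added.

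Several ideas behind our proofs have precedents. Maxima of upstream events cause extra downstream delay when each packet keeps the same random service time at every node, as shown by Boxma \cite{Boxma} and by Burchard, Liebeherr and Ciucu \cite{BLC}. Glynn and Wang \cite{Glynn} relate downstream congestion to upstream departure variability on the downstream time scale. Our upper bound builds on Kingman's martingale method \cite{Kingman}, and our lower bound uses a standard change of measure. The ordering rule is in the spirit of Johnson's rule for two-machine flow shops \cite{Johnson}. To our knowledge, the sharp worst-case laws below are new, both for waiting time and for PAoI.

\section{System Model}
\subsection{Network Model}
Sensors $1,\dots,J$ generate packets by independent Poisson processes with rates $\lambda_j>0$. A packet of sensor $j$ needs a deterministic processing time $p_j\in(0,1]$. The processor uses non-preemptive priority, with smaller indices first and FCFS within a sensor. The packet then joins the FCFS transmitter, where it needs time $z_jG$ with $z_j\in(0,1]$. The fading factors $G>0$ are i.i.d.\ over packets and independent of the generation times, with
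\[
\E G=1,\qquad \E G^2=m<\infty .
\]
Both buffers are infinite. A \emph{network} is an ordered list $(p_j,z_j)_{j\le J}$, and it has skew at most $r\ge1$ if $z_j\le rp_j$ for all $j$. The law of $G$ is fixed. The letter $C$ denotes constants that depend only on $m$ and may change between occurrences.

\begin{remark}
In \cite{Xu}, the transmission time is proportional to $1/\ln(1+\mathrm{SNR}\cdot g)$ with an exponential gain $g$. Taken literally, this has infinite mean: the integrand in \cite[Theorem 2]{Xu} decays as $1/t$. Some modification is therefore needed for stability. Our assumption covers, for example, a gain conditioned to exceed an outage threshold, as well as a channel without fading.
\end{remark}

The loads are $\rho_P=\sum_j\lambda_jp_j$ and $\rho_T=\sum_j\lambda_jz_j$. Rates are \emph{stable} if both loads are below one, and we then use the stationary system on the whole time axis. At time $u$, let
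\begin{itemize}
\item $V(u)$ be the unfinished work at the processor;
\item $U(u)$ be the unfinished work at the transmitter;
\item $Q(u)$ be the sum of $z_j$ over the packets at the processor, including the one in service.
\end{itemize}
Thus $Q$ is the mean transmission work that the processor is holding back. For a vector $x=(x_j)$, we write $x[v,u]$ for the sum of $x_j$ over the packets generated in $[v,u]$, and similarly for other intervals. We use Little's law, the Lindley and Pollaczek--Khinchine formulas, and the fact that Poisson arrivals see time averages (PASTA) \cite{BB}.

\subsection{Age of Information}
Let $W_j^P$ and $W_j^T$ be the mean waits of sensor $j$ at the two servers. Each sensor's packets are delivered in order, so its average PAoI is \cite[Lemma 1]{Xu}
\begin{equation}\label{eq:A}
A_j=\frac1{\lambda_j}+T_j,\qquad T_j=W_j^P+p_j+W_j^T+z_j .
\end{equation}
Put $\sigma_j=\sum_{i\le j}\lambda_ip_i$ and $W_0=\frac12\sum_j\lambda_jp_j^2\le\frac12$. Cobham's formula \cite{Cobham} and its telescoped sum are
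\begin{align}
W_j^P&=\frac{W_0}{(1-\sigma_{j-1})(1-\sigma_j)},\label{eq:cob}\\
\sum_{j>i}\lambda_jp_jW_j^P&=W_0\Big(\frac1{1-\rho_P}-\frac1{1-\sigma_i}\Big).\label{eq:tel}
\end{align}
The only unknown term in \eqref{eq:A} is $W_j^T$.

\section{Waiting Time in the Transmission Queue}
For $\eps>0$ and $r\ge1$, let $a=\min\{\eps,1/r\}$ and $s=\min\{r,1/\eps\}$, so that $ra=s\eps$. Define
\begin{equation}\label{eq:gamma}
\gamma=\gamma(\eps,r)=\frac{(\eps+a)^2}{2ra}=
\begin{cases}
2\eps/r,& r\eps\le1,\\
\frac12(\eps+1/r)^2,& r\eps>1.
\end{cases}
\end{equation}
Since $0<a\le\eps$, we have
\begin{equation}\label{eq:gb}
\frac{s}{2\eps}\le\frac1\gamma\le\frac{2s}{\eps}.
\end{equation}
Informally, $\gamma$ is the slowest possible decay rate of the tail of $Q$, and the transmitter remembers about $s$ independent values of $Q$. Their maximum is about $(\ln s)/\gamma$. The next two theorems make this precise.

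\subsection{Upper Bound on $W_j^T$}
\begin{theorem}\label{th:up}
Let $0<\eps\le1/4$. In every network with skew at most $r$ and with $\rho_P,\rho_T\le1-\eps$,
\[
W_j^T\le\frac{\ln s+C}{\gamma(\eps,r)}\qquad\text{for all }j.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:up}.
\end{IEEEproof}

\subsection{A Matching Example}
The network $\Net(n,r)$ has $n$ \emph{heavy} sensors, followed in priority by $n$ \emph{light} sensors. The names refer to the processing time:
\[
(p_j,z_j)=
\begin{cases}
(1,\,1/r),&1\le j\le n,\\
(1/r,\,1),&n<j\le2n .
\end{cases}
\]
In the compression model of \cite{Xu}, all raw packets have size $1+1/r$, and the processing time equals the amount of data removed. Priority goes to the sensors whose data are compressed the most.

\begin{theorem}\label{th:low}
Consider $\Net(n,r)$ with any stable rates. Put $\eps=1-\rho_P$, $\delta=1-\rho_T$ and $k=s\eps/\delta$. As $r\to\infty$, $\eps\to0$ and $k\to\infty$, uniformly in $n$ and the rates,
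\begin{equation}\label{eq:low}
\min_jT_j\ \ge\ \E U\ \ge\ (1-o(1))\frac{\ln k}{\gamma(\eps,r)} .
\end{equation}
The same asymptotic lower bound holds for $W_1^T$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:low}.
\end{IEEEproof}

Take $n=1$ and $\lambda_1=\lambda_2=(1-\eps)/(1+1/r)$. Then $\delta=\eps$ and $k=s$. Hence the supremum of $W_j^T$ under the conditions of Theorem \ref{th:up} is $(1+o(1))(\ln s)/\gamma$ as $s\to\infty$. Without a restriction on the skew, it is $(2+o(1))\eps^{-2}\ln(1/\eps)$.

\begin{remark}
The approximation in \cite[Theorem 3]{Xu} assigns to $\sum_j\lambda_jW_j^T$ the value $\rho_T^2/(1-\rho_T)\le1/\eps$. In the two-sensor example, \eqref{eq:gb} shows that the true value is larger by a factor of at least $(\frac12-o(1))s\ln s$. This holds even when $G\equiv1$, so that all service times are deterministic and at most one.
\end{remark}

\section{Problem Formulation and Performance Limits}
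The rate control problem of \cite{Xu}, with the exact PAoI as its objective, has the value
\[
A^*=\inf_{\text{stable rates}}\ \max_jA_j .
\]
We say that a network has \emph{size} at most $L$ if $\sum_jp_j\le L$ and $\sum_jz_j\le L$. Fix stable rates and let $A=\max_jA_j$. Multiplying $A\ge1/\lambda_j+T_j$ by $\lambda_jp_j$ or by $\lambda_jz_j$, and summing, gives
\begin{align}
A&\ge\sum_jp_j+A(1-\rho_P)+\sum_j\lambda_jp_jT_j,\label{eq:bp}\\
A&\ge\sum_jz_j+A(1-\rho_T)+\sum_j\lambda_jz_jT_j.\label{eq:bt}
\end{align}
Thus $A^*$ is at least the size of the network, for reasons of capacity alone. The excess over the size is the part that control can affect.

\subsection{The Limit of Rate Control}
For $L,r>1$, let $\ell=\ln\min\{r,L^{1/3}\}$ and
\begin{equation}\label{eq:F}
F(L,r)=
\begin{cases}
\sqrt{2Lr\ell},& r^3\ell\le2L,\\[2pt]
3\,(L^2\ell/2)^{1/3}-L/r,& r^3\ell>2L.
\end{cases}
\end{equation}

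\begin{theorem}\label{th:main}
Let $L\to\infty$ and $r\to\infty$, at arbitrary relative speeds. The supremum of $A^*$ over networks with size at most $L$ and skew at most $r$ is
\[
L+(1+o(1))F(L,r).
\]
It is attained to this accuracy by $\Net(n,r)$ with $n=\lfloor L/(1+1/r)\rfloor$. Without a restriction on the skew, the supremum is
\[
L+(1+o(1))\Big(\frac92L^2\ln L\Big)^{1/3},
\]
and the same example attains it for any $r\ge L^{1/3}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\subsection{The Effect of Scheduling}
We next ask which of the two disciplines should be changed. We consider scheduling rules that have a steady state and deliver all packets of each sensor in order. For such rules, \eqref{eq:bp} and \eqref{eq:bt} remain valid, with $T_j$ the mean system time.

\begin{proposition}\label{pr:tx}
In the example of Theorem \ref{th:main}, replace FCFS at the transmitter by any such rule that is non-idling and non-preemptive, and that does not observe a packet's factor $G$ before starting to send it. Then, uniformly over these rules and all stable rates,
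\[
\max_jA_j\ge L+(\tfrac12-o(1))F(L,r).
\]
\end{proposition}
\begin{IEEEproof}
See the end of Appendix \ref{app:main}.
\end{IEEEproof}

A change at the processor is much more effective.

\begin{theorem}\label{th:order}
Consider a network of size at most $L$, where $L\ge16$, and of arbitrary skew. If every sensor with $z_j>2p_j$ has priority over every sensor with $z_j\le2p_j$, then
\[
A^*\le L+C\sqrt L .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:order}.
\end{IEEEproof}

\begin{remark}
The classical work conservation argument shows that the order $\sqrt L$ cannot be improved. Under any rules of the above kind at the two servers, Little's law gives $\sum_j\lambda_jp_jT_j\ge\E V\ge W_0/(1-\rho_P)$. Since $\lambda_j\ge1/A$, we have $W_0\ge\sum_jp_j^2/(2A)$. Then \eqref{eq:bp} and the arithmetic--geometric mean inequality give
\[
A\ge\sum_jp_j+\Big(2\sum_jp_j^2\Big)^{1/2}.
\]
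For $\Net(n,r)$, of size $L=n(1+1/r)$, this is at least $L+\sqrt L$. When $r\ge L^{1/3}$, exchanging the priorities of its two groups therefore reduces the excess by a factor of order $L^{1/6}(\ln L)^{1/3}$. No such scheduling rule gains more than a further constant factor.
\end{remark}

\section{Conclusions}
We determined the worst-case asymptotics of the transmission wait and of the min-max PAoI for a priority processor followed by an FCFS transmitter. With an unfavorable order and large skew, even optimal Poisson rates leave an excess age of $(1+o(1))(\frac92L^2\ln L)^{1/3}$. Giving priority to the packets that mainly load the channel reduces it to $O(\sqrt L)$.

The sharp constants are asymptotic, and we do not claim that they are accurate for small networks. The extremal example loads both servers equally, and our model does not allow stale packets to be discarded. Packet replacement, and longer chains of processors with different priority orders, are natural subjects for further work.

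\appendices
\section{Proof of Theorem \ref{th:up}}\label{app:up}
Assume that $\eps\le1/4$ and $\rho_P,\rho_T\le1-\eps$. A typical packet of a given sensor is represented by adding a tagged packet at time $0$ to the stationary Poisson input. Let $d$ be the time at which it leaves the processor. This is a stopping time for the generation processes, and \eqref{eq:cob} gives $\E d\le1/(2\eps^2)+1\le\eps^{-2}$. The processes below include the tagged packet. We first prove three lemmas, none of which involves the skew.

\begin{lemma}\label{le:R}
Let $y_j,\theta\in(0,2\eps]$ satisfy $\sum_j\lambda_j(e^{y_j}-1)\le\theta$, and let $R(u)=\sup_{v\le u}\{y[v,u]-\theta(u-v)\}$. For every $h>0$,
\[
\E\sup_{u\le d}\{R(u)-h\eps^2(d-u)\}\le\ln(1+1/h)+C .
\]
\end{lemma}
\begin{IEEEproof}
The tagged packet adds at most one to $R$, so we omit it from $R$ while keeping $d$. The process $\exp(y[-t,0]-\theta t)$, $t\ge0$, is a supermartingale. Hence $\Prob(R(0)>x)\le e^{-x}$ for all $x$.

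Let $Y(u)=y(0,u]-u\sum_j\lambda_jy_j$ and $Y^*(t)=\sup_{0\le u\le t}|Y(u)|$. The martingale $Y$ is independent of $R(0)$. Since $\sum_j\lambda_jy_j\le\theta$, its variance per unit time is $\sum_j\lambda_jy_j^2\le4\eps^2$, and
\begin{equation}\label{eq:osc}
\sup_{0\le u\le t}R(u)\le R(0)+2Y^*(t).
\end{equation}
Doob's $L^2$ inequality gives $\E Y^*(d)^2\le16\eps^2\E d\le16$. Therefore $\E\sup_{0\le u\le d}R(u)\le9$.

To treat $u\le0$, take $t=\eps^{-2}$. Using $e^x-1-x\le x^2$ for $|x|\le1$, we get $\E e^{\pm2Y(t)}\le e^{16}$. Doob's inequality for the submartingales $e^{\pm Y}$ yields $\E e^{2Y^*(t)}\le C_0:=8e^{16}$. By \eqref{eq:osc}, independence and stationarity, the supremum of $R$ over any interval of length $t$ exceeds $x$ with probability at most $C_0e^{-x}$. A union bound over the intervals $[-(i+1)t,-it]$, $i\ge0$, gives
\[
\Prob\Big(\sup_{u\le0}\{R(u)-h\eps^2|u|\}>x\Big)\le\frac{C_0e^{-x}}{1-e^{-h}} .
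\]
As $1/(1-e^{-h})\le1+1/h$, this supremum has mean at most $1+\ln C_0+\ln(1+1/h)$. Adding the two parts proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{le:G}
Let $x_1,x_2,\ldots\in(0,1]$ be fixed, let $G_i$ be i.i.d.\ copies of $G$, and let $b>0$. Then
\[
\E\sup_{q\ge0}\sum_{i\le q}x_i(G_i-1-b)\le2m/b .
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be a compound Poisson process with unit rate and jumps distributed as $G$. Put $t_0=0$ and $t_i-t_{i-1}=-\ln(1-x_i/2)\le x_i$. The interval $(t_{i-1},t_i]$ contains a jump with probability $x_i/2$. Realize $G_i$ as the size of its first jump, or as an independent copy of $G$ if it has none. The $G_i$ are then i.i.d.\ and independent of the jump times. With $\mathcal G=\sigma(G_1,G_2,\dots)$,
\[
\E[\xi(t_q)-t_q\mid\mathcal G]=\tfrac12\sum_{i\le q}x_i(G_i-1).
\]
Since $t_q\le\sum_{i\le q}x_i$, every partial sum in the lemma is at most $2\E[\sup_{t\ge0}\{\xi(t)-(1+b/2)t\}\mid\mathcal G]$. By the Pollaczek--Khinchine formula, the inner supremum has mean $m/b$.
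\end{IEEEproof}

Define $M(u)=\sup_{v\le u}\{z[v,u]-(1-\eps/2)(u-v)\}$. Lemma \ref{le:R} applies to $R=\eps M/2$, with $y_j=\eps z_j/2$ and $\theta=(\eps/2)(1-\eps/2)$. Indeed, $e^y-1\le y(1+y)$ for $0\le y\le1$, and $(1-\eps)(1+\eps/2)\le1-\eps/2$. Taking $h=1/32$ gives
\begin{equation}\label{eq:M}
\E M(d)\le\E\sup_{u\le d}\Big\{M(u)-\frac{\eps(d-u)}{16}\Big\}\le\frac C\eps .
\end{equation}

\begin{lemma}\label{le:dec}
Let $D=\sup_{u\le d}\{Q(u)-\eps(d-u)/4\}$. The tagged packet's mean wait at the transmitter is at most $(1+\eps/4)\E D+C/\eps$.
\end{lemma}
\begin{IEEEproof}
Number backwards the packets that leave the processor before the tagged one. Let $u_i$ be their departure times and $x_iG_i$ their transmission times, and put $u_0=d$. By Lindley's formula, the wait is $\sup_{q\ge0}\{\sum_{i\le q}x_iG_i-(d-u_q)\}$. This is at most
\begin{multline*}
\sup_q\sum_{i\le q}x_i\Big(G_i-1-\frac\eps4\Big)\\
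+\Big(1+\frac\eps4\Big)\sup_q\Big\{\sum_{i\le q}x_i-\Big(1-\frac\eps4\Big)(d-u_q)\Big\}.
\end{multline*}
The processor does not depend on the $G_i$. Conditioning on the generation processes and using Lemma \ref{le:G}, we see that the first term has mean at most $8m/\eps$.

For $u<u_q$, each of the packets $1,\dots,q$ is at the processor at time $u$ or is generated in $(u,d]$. Hence
\[
\sum_{i\le q}x_i\le Q(u)+M(d)+(1-\eps/2)(d-u).
\]
Letting $u\uparrow u_q$ shows that the second supremum is at most $D+M(d)$. Now apply \eqref{eq:M}.
\end{IEEEproof}

It remains to bound $Q$. Suppose that the processor is busy at time $u$, in a busy period that began at $v$. Then $V(u)=p[v,u]-(u-v)$, and there are two bounds on $Q$:
\begin{equation}\label{eq:two}
Q(u)\le z[v,u],\qquad Q(u)\le1+rV(u).
\end{equation}
The term $1$ accounts for the packet in service. We combine these bounds using
\[
\phi=\eps+a,\qquad\psi=\phi(\eps-a)/2 .
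\]
In both cases of \eqref{eq:gamma}, $\psi+\phi/r=\gamma$. Set
\[
y_j=\frac{\psi z_j+\phi p_j}{1+\eps/2},\qquad\theta=\frac{\phi}{1+\eps/2}.
\]
Then $y_j,\theta\le\phi\le2\eps$, and
\[
\sum_j\lambda_jy_j\le\frac{\psi+(1-\eps)\phi}{1+\eps/2}=\theta(1-\phi/2).
\]
Since $e^y-1\le y/(1-y/2)$ for $0\le y<2$, the conditions of Lemma \ref{le:R} hold. Multiplying the bounds in \eqref{eq:two} by $\psi$ and $\phi/r$ and adding, we obtain
\[
\gamma Q(u)\le\gamma+(1+\eps/2)R(u).
\]
This also holds when the processor is empty. Apply Lemma \ref{le:R} with $h=\gamma/(4\eps(1+\eps/2))$, which is at least $1/(9s)$ by \eqref{eq:gb}. It gives
\[
\E D\le1+(1+\eps/2)\frac{\ln(10s)+C}{\gamma}.
\]
Finally, $\eps\ln s\le1$ and $1\le1/\eps\le2/\gamma$. Theorem \ref{th:up} now follows from Lemma \ref{le:dec}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:low}}\label{app:low}
Let $\alpha$ and $\beta$ be the total rates of the heavy and the light sensors. Then
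\[
\alpha+\beta/r=1-\eps,\qquad\alpha/r+\beta=1-\delta .
\]
Since $\delta\le1/k$, both $\alpha$ and $\beta$ tend to one from below. Fix $\omega\in(0,1/4)$ and put
\[
t=\frac{2(1-3\omega)\ln k}{(\eps+a)^2},\qquad x=rat=(1-3\omega)\frac{\ln k}{\gamma}.
\]
Note that $\eps^2t\to\infty$. We show that $Q$ has probably been close to $x$, or above it, so recently that the transmitter has not recovered.

\emph{Step 1: good blocks.} Let $\kappa=\beta(1/r-a)\ge0$ and $\alpha'=1-\kappa+\omega\eps$. Then
\[
0<\Delta:=\alpha'-\alpha=\eps+\beta a+\omega\eps\le(1+\omega)(\eps+a).
\]
Consider a block of time of length $t$, with time measured from its start. Let $N_1(u)$ and $N_2(u)$ count the heavy and light packets generated in $(0,u]$. Call the block \emph{good} if, for all $u\in[0,t]$,
\[
|N_1(u)-\alpha'u|\le3\sqrt t,\qquad|N_2(u)-\beta u|\le3\sqrt t .
\]
Let $\Prob'$ be the law under which $N_1$ has rate $\alpha'$. By Kolmogorov's inequality, the block is good with $\Prob'$-probability at least $1-(\alpha'+\beta)/9\ge2/3$. On this event,
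\[
\ln\frac{d\Prob}{d\Prob'}=\Delta t-N_1(t)\ln\frac{\alpha'}\alpha\ge-\frac{t\Delta^2/2+3\Delta\sqrt t}{\alpha}.
\]
Here we used $\ln(1+y)\le y$ and $(1+y)\ln(1+y)-y\le y^2/2$ for $y\ge0$. Moreover,
\[
t\Delta^2/2\le(1+\omega)^2(1-3\omega)\ln k\le(1-\omega)\ln k .
\]
So a block is eventually good with $\Prob$-probability at least $k^{-1+2\omega/3}$.

\emph{Step 2: a good block ends with $Q\ge(1-o(1))x$, whatever its initial state.} Suppose that a light packet starts processing at time $u\in[0,t]$. No heavy packet is then present, so all $N_1(u)$ new heavy packets were processed within $(0,u]$. The time spent on light packets in $(0,u]$ is therefore at most
\begin{equation}\label{eq:light}
u-N_1(u)\le(\kappa-\omega\eps)u+3\sqrt t .
\end{equation}

If $a=\eps$, apply this to the last such $u$, if there is one. At most $r(\kappa t+3\sqrt t)+1$ of the light packets generated in the block start processing in it. Each remaining one contributes $1$ to $Q(t)$. As $r\kappa=\beta(1-r\eps)$,
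\[
Q(t)\ge\beta r\eps t-3(r+1)\sqrt t-1=(1-o(1))x ,
\]
where the last step uses $\eps\sqrt t\to\infty$.

If $a=1/r$, then $\kappa=0$ and $x=t$. The right side of \eqref{eq:light} is negative for $u>t_0:=3\sqrt t/(\omega\eps)=o(t)$. No light packet starts processing in $(t_0,t]$, so
\[
Q(t)\ge\beta(t-t_0)-6\sqrt t=(1-o(1))x .
\]

\emph{Step 3: the backlog persists.} Divide $[-Bt,0]$ into $B=\lceil k^{1-\omega/3}\rceil$ blocks. They are good independently, so the event $\mathcal E$ that at least one is good has probability at least $1-\exp(-k^{\omega/3})\to1$. On $\mathcal E$, let $\tau\le0$ be the end of the first good block.

Consider the total remaining transmission time of all packets at either server. It increases when a packet is generated, and it decreases at rate at most one. Taking conditional expectations given the generation processes, we obtain on $\mathcal E$
\[
\E[U(0)\mid\text{generation}]+Q(0)\ge Q(\tau)+z(\tau,0]-|\tau| .
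\]
The event that a given block is the first good one is independent of the packets generated after that block. Hence
\[
\E\big[(z(\tau,0]-|\tau|)\mathbf 1_{\mathcal E}\big]=-\delta\,\E\big[|\tau|\mathbf 1_{\mathcal E}\big]\ge-\delta Bt .
\]
Since $\delta Bt=(B/k)x=o(x)$, Step 2 gives $\E U+\E Q\ge(1-o(1))x$.

By Little's law, \eqref{eq:cob}, \eqref{eq:tel} and \eqref{eq:gb},
\begin{align*}
\E Q&=\sum_j\lambda_jz_j(W_j^P+p_j)\\
&\le\min\Big\{\frac r{2\eps},\frac1{2\eps^2}\Big\}+1\le\frac3\gamma=o(x).
\end{align*}
As $\omega$ was arbitrary, this proves the bound on $\E U$. A packet generated at time $0$ cannot start transmission before time $U(0)$. By PASTA, $W_j^P+p_j+W_j^T\ge\E U$ for every $j$, which gives \eqref{eq:low}. The bound for $W_1^T$ follows because $W_1^P+p_1\le1/(2\eps)+1\le3/\gamma$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{th:main} and Proposition \ref{pr:tx}}\label{app:main}
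\subsection{A Variational Formula}
The function $\eps\mapsto1/\gamma(\eps,r)$ is convex and continuously differentiable. Differentiation gives
\begin{equation}\label{eq:var}
F(L,r)=\min_{\eps>0}\Big\{L\eps+\frac{\ell}{\gamma(\eps,r)}\Big\}.
\end{equation}
Let $\eps_*$ be the minimizer, and let $s_*$ and $\gamma_*$ be the corresponding values of $s$ and $\gamma$.

If $r^3\ell\le2L$, then $\eps_*=\sqrt{r\ell/(2L)}\le1/r$ and $\ell/\gamma_*=L\eps_*$. Once $\ell\ge2$, we also have $r^3\le L$, and so $\ln s_*=\ln r=\ell$.

Otherwise, put $\nu=(4\ell/L)^{1/3}$. Then $\eps_*=\nu-1/r$ lies in $[\nu/2,\nu]$ and exceeds $1/r$, and $\ell/\gamma_*=L\nu/2$. Here $r^3>6L/\ln L$, so both $\ell$ and $\ln s_*=\ln(1/\eps_*)$ are asymptotic to $\frac13\ln L$.

In both cases, as $L,r\to\infty$,
\begin{equation}\label{eq:star}
\begin{gathered}
\eps_*\to0,\qquad L\eps_*^2\to\infty,\qquad\ln s_*\sim\ell\to\infty,\\
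F\le2L\eps_*,\qquad F\le3\ell/\gamma_* .
\end{gathered}
\end{equation}

\subsection{Upper Bound}
Equal rates may leave the low-priority sensors with too large an age. The next lemma compensates them by sampling faster, at a small cost in load.

\begin{lemma}\label{le:rates}
Let the size be at most $L$, and let $\eps\le1/4$ satisfy $L\eps^2\ge1$. Let $\mathcal S$ be a set of sensors with $z_j\le rp_j$, and put $H=(L+s/\eps)/(1-\eps)$. There are rates with $\rho_P,\rho_T\le1-\eps$ such that $1/\lambda_j+W_j^P\le H$ for $j\in\mathcal S$ and $1/\lambda_j=H$ for $j\notin\mathcal S$.
\end{lemma}
\begin{IEEEproof}
Let $q_j=\eps+H^{-1}\sum_{i>j}p_i$ for $0\le j\le J$. Put $w_j=1/(2q_{j-1}q_j)$ for $j\in\mathcal S$ and $w_j=0$ otherwise, and take $\lambda_j=1/(H-w_j)$. Since $w_j\le1/(2\eps^2)\le H/2$,
\[
1/H\le\lambda_j\le1/H+2w_j/H^2 .
\]
As $p_j=H(q_{j-1}-q_j)$, telescoping gives $\sum_jp_jw_j\le H/(2\eps)$. It follows that
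\[
\sum_jz_jw_j\le\min\Big\{\frac{rH}{2\eps},\frac L{2\eps^2}\Big\}\le\frac{sH}{2\eps}.
\]
Both loads are thus at most $(L+s/\eps)/H=1-\eps$. Then $1-\sigma_j=1-\rho_P+\sum_{i>j}\lambda_ip_i\ge q_j$, and \eqref{eq:cob} gives $W_j^P\le w_j$ for $j\in\mathcal S$.
\end{IEEEproof}

Apply the lemma with $\eps=\eps_*$ and with all sensors in $\mathcal S$. By Theorem \ref{th:up},
\[
A^*\le L+\frac{L\eps_*+s_*/\eps_*}{1-\eps_*}+2+\frac{\ln s_*+C}{\gamma_*}.
\]
Since $s_*/\eps_*\le2/\gamma_*\le2F/\ell$, \eqref{eq:var} and \eqref{eq:star} show that the right side is $L+(1+o(1))F$.

\subsection{Lower Bound}
The example has $\sum_jp_j=\sum_jz_j=L'$, where $L-2<L'\le L$. Take any stable rates, and let $A=\max_jA_j$. We may assume that $A\le L+F$. Define $\eps,\delta,s,k$ from these rates as in Theorem \ref{th:low}. We first show that the rates must satisfy the conditions of that theorem.

By \eqref{eq:bp} and \eqref{eq:bt}, both $L'\eps$ and $L'\delta$ are at most $F+2$. By \eqref{eq:star}, eventually
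\[
\eps\le3\eps_*,\qquad\delta\le3\eps_*,\qquad s\ge s_*/3 .
\]
In particular, $\eps\to0$, and the total rates $\alpha$ and $\beta$ of the two groups tend to one.

Next, $\eps$ cannot be much smaller than $\eps_*$. Use \eqref{eq:bt} and \eqref{eq:tel}, together with $W_0\ge\alpha/2$ and $\eps+\beta/r\le2/s$. Eventually,
\[
F+2\ge\sum_{j>n}\lambda_jW_j^P=\frac{\beta W_0}{\eps(\eps+\beta/r)}\ge\frac s{5\eps}.
\]
By \eqref{eq:star} and \eqref{eq:gb}, eventually $F+2\le7\ell s_*/\eps_*$. Hence $\eps\ge\eps_*/(105\ell)$, and
\[
k=\frac{s\eps}{\delta}\ge\frac{s_*}{945\,\ell},\qquad\text{so}\qquad\ln k\ge(1-o(1))\ell .
\]
Theorem \ref{th:low} now applies and gives
\begin{equation}\label{eq:U}
\E U\ge(1-o(1))\,\ell/\gamma(\eps,r).
\end{equation}
Since $T_j\ge\E U$ for all $j$, \eqref{eq:bp} and \eqref{eq:var} yield
\[
A-L'\ge L'\eps+(1-\eps)\E U\ge(1-o(1))F .
\]
All estimates are uniform in the rates, and $F\to\infty$. This proves the first statement of the theorem.

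Every network has skew at most $r$ for some $r\ge L^{1/3}$. Uniformly over such $r$, \eqref{eq:F} gives $F\sim(\frac92L^2\ln L)^{1/3}$. This proves the last statement. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:tx}}
The process $U$ is the same under every non-idling transmission rule. The bounds on $\eps$, $\delta$ and $k$ above used only \eqref{eq:bp}, \eqref{eq:bt} and the waits at the processor. So \eqref{eq:U} still holds whenever $A\le L+F$.

Under the stated rules, a packet's wait is independent of its own factor $G$. Summing the contributions of the packets to the area under $U$ gives Brumelle's formula \cite{Brumelle},
\[
\E U=\sum_j\lambda_j\big(z_jW_j^T+mz_j^2/2\big).
\]
Thus \eqref{eq:bt} gives $A-L'\ge\E U-m/2$, while \eqref{eq:bp} gives $A-L'\ge L'\eps$. Averaging these two bounds and using \eqref{eq:var} proves the proposition. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:order}}\label{app:order}
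Let $\eps=L^{-1/2}$ and $\mathcal S=\{j:z_j\le2p_j\}$. Take the rates of Lemma \ref{le:rates} with $r=s=2$, so that $H\le L+4\sqrt L$. The sensors outside $\mathcal S$ have the highest priorities, and their total processing load is at most $\rho_T/2\le1/2$. For them, \eqref{eq:cob} gives $W_j^P\le2$. Hence $A_j\le H+4+W_j^T$ for every $j$, and it suffices to show that $W_j^T\le C/\eps$.

We use the notation of Appendix \ref{app:up}. The sensors in $\mathcal S$ contribute at most $1+2V(u)$ to $Q(u)$. Suppose that packets from outside $\mathcal S$ are at the processor at time $u$, and let $v$ be the start of the current period in which such packets have been continuously present. During $[v,u]$ the processor serves only such packets, apart from at most one unit of residual service, and all of them were generated in $[v,u]$. Their total processing time is thus at least $u-v-1$, which implies $z[v,u]\ge2(u-v)-2$. Their contribution to $Q(u)$ is therefore at most
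\[
z[v,u]\le2\big(z[v,u]-(u-v)\big)+2\le2M(u)+2 .
\]
Consequently, $Q(u)\le3+2V(u)+2M(u)$ for all $u$.

Lemma \ref{le:R} applies to $R=\eps V$, with $y_j=\eps p_j$ and $\theta=\eps$, because $(1-\eps)(1+\eps)\le1$. With $h=1/16$, it shows that \eqref{eq:M} also holds with $V$ in place of $M$. Adding these bounds gives $\E D\le C/\eps$, and Lemma \ref{le:dec} completes the proof. \hfill$\blacksquare$

\end{document}
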